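# Approximation thresholds for risk averse submodular utility maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the conditional value-at-risk and the value-at-risk of a nonnegative monotone submodular utility over finitely many scenarios can be maximized under a cardinality constraint. The output may be $\lambda$ times larger than the optimal set, and is evaluated at a confidence level $\alpha'$ not exceeding the level $\alpha$ of the optimum. For constant parameters, no multiplicative approximation exists if $\alpha'>(1-e^{-\lambda})\alpha$, unless P = NP. This includes the unrelaxed problem at every confidence level. Below this boundary, we give deterministic algorithms and matching NP-hardness results for both risk measures.

*Keywords:* submodular function, conditional value-at-risk, value-at-risk, approximation threshold

## 1. Introduction

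Let $V$ be a set of $n$ elements and $\Omega$ a set of $m$ equally likely scenarios. A *stochastic submodular utility* is a function $f:2^V\times\Omega\to\mathbb R_{\ge0}$ such that each $f(\cdot,\omega)$ is monotone and submodular. That is, adding an element never lowers the utility, and the gain from an element does not grow as the set grows. Among sets of $k$ elements, the greedy algorithm maximizes the expected utility within a factor $1-1/e$ [2].

A risk averse decision maker cares about the lower tail of the utility. Maehara [1] measured it by the *value-at-risk* (VaR) and the *conditional value-at-risk* (CVaR) at a confidence level $\alpha$. His Proposition 3.1 gives three hardness results for CVaR maximization. Unless P = NP, there is no multiplicative approximation for $\alpha$ sufficiently close to 1. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$, there is none for $\alpha>1-1/e$. Under the latter assumption, there is also no $\beta$ approximation when $(1-\alpha)(1-\beta)<1/e$.

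Later algorithms avoid this barrier by returning a portfolio of sets [5, 6, 7] or by accepting an additive error [8]. Here we keep a single set and a purely multiplicative guarantee. We ask exactly how much confidence, or how many extra elements, such a guarantee costs.

**Example 1.1.** *Suppose that $f(X,\omega)$ is the damage prevented by sensors $X$ in incident $\omega$. The benchmark is the best placement of $k$ sensors at level $0.95$, and we may install $3k$ sensors. Our results give, in polynomial time, a placement whose CVaR at level $0.90$ is at least half of the benchmark CVaR. At level $0.91$, it is NP-hard for general utilities even to obtain a positive value. For VaR at level $0.90$, the best possible ratio is only about $0.041$.*

### Contributions

Let the output have at most $\lceil\lambda k\rceil$ elements and be evaluated at level $\alpha'\le\alpha$, where $\alpha,\alpha',\lambda$ are constants. The negative results assume P ≠ NP.

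- For $\alpha'>(1-e^{-\lambda})\alpha$, neither CVaR nor VaR has a multiplicative approximation. The special case $\alpha'=\alpha$, $\lambda=1$ extends Maehara's results to all $\alpha\in(0,1)$. If $\alpha'=\alpha$, the number of elements needed to approximate CVaR is $(1\pm o(1))k\ln m$ (Sections 3–5).
- For $\alpha'<(1-e^{-\lambda})\alpha$, the optimal ratio for CVaR is $1-e^{-\lambda}/(1-\alpha')$. The optimal ratio for VaR is $1-e^{-\lambda s^*}$, where $s^*$ solves an explicit equation. For $\lambda=1$, randomized algorithms approach the same ratios under every matroid constraint (Sections 3–5).
- As the loss of confidence $\Delta=\alpha-\alpha'$ tends to zero, a fixed ratio requires $\lambda=\ln(\alpha/\Delta)$ for CVaR but $\lambda=\Theta(1/\Delta)$ for VaR. This makes precise the suggestion in [1] that CVaR is the more tractable measure (Section 3).

## 2. Value-at-risk and conditional value-at-risk

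Algorithms access $f$ through an oracle returning rational values. Running times are polynomial in $n$, $m$ and the encoding length of these values. We write $x_+=\max\{x,0\}$. For $\alpha\in(0,1)$, following [1, 4], let

$$\mathrm{VaR}_\alpha(X)=\max\{t:\mathbf P\{f(X,\omega)\ge t\}\ge\alpha\},\tag{1}$$

$$\mathrm{CVaR}_\alpha(X)=\frac1{1-\alpha}\max_t\bigl(\mathbf E[\min\{f(X,\omega),t\}]-\alpha t\bigr).\tag{2}$$

Both measures are monotone in $X$.

**Proposition 2.1.** *We have*

$$(1-\alpha)\,\mathrm{CVaR}_\alpha(X)=\int_0^\infty\bigl(\mathbf P\{f(X,\omega)>x\}-\alpha\bigr)_+\,dx.\tag{3}$$

*Suppose that $C=\mathrm{CVaR}_\alpha(X)>0$ and that $\alpha$ is rational with denominator $q$. Then $f(X,\cdot)$ takes a value $t^*>0$ such that*

$$\mathbf E[\min\{f(X,\omega),t^*\}]=\alpha t^*+(1-\alpha)C,\qquad C\le t^*\le qm(1-\alpha)C.\tag{4}$$

*Proof.* Let $t^*$ be the largest $t$ with $\mathbf P\{f(X,\omega)\ge t\}>\alpha$. It is a value of $f(X,\cdot)$. Negative $t$ are never optimal in (2). For $t\ge0$, the maximized expression equals $\int_0^t(\mathbf P\{f(X,\omega)>x\}-\alpha)\,dx$. The integrand is positive for $x<t^*$ and nonpositive for $x\ge t^*$. This gives (3) and the equality in (4). For $x<t^*$, the integrand lies in $[1/(qm),1-\alpha]$, which gives the inequalities. ∎

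In particular, if $f(X,\cdot)$ is $\{0,1\}$-valued with mean $p$, then

$$\mathrm{CVaR}_\alpha(X)=\frac{(p-\alpha)_+}{1-\alpha},\qquad \mathrm{VaR}_\alpha(X)=\mathbf 1[p\ge\alpha].\tag{5}$$

The next proposition lets us guess a utility value.

**Proposition 2.2.** *For a rational constant $\varepsilon>0$, let*

$$\mathcal T=\{(1+\varepsilon)^jf(\{v\},\omega):v\in V,\ \omega\in\Omega,\ j=0,1,\dots,\lfloor\log_{1+\varepsilon}n\rfloor\}\setminus\{0\}.$$

*If $X\ne\emptyset$ and $t^*=f(X,\omega)>0$, then $\mathcal T$ contains some $t\in[t^*/(1+\varepsilon),t^*]$.*

*Proof.* By monotonicity and subadditivity, $t^*$ is between $\max_{v\in X}f(\{v\},\omega)$ and $n$ times this number. ∎

## 3. Approximation thresholds of CVaR and VaR maximization problems

Fix rational constants $0<\alpha'\le\alpha<1$ and $\lambda\ge1$, and put $\gamma=1-e^{-\lambda}$. Since $\gamma$ is irrational, $\alpha'\ne\gamma\alpha$. Let $\mathrm R$ stand for either CVaR or VaR.

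**Problem 3.1.** *Given $f$ and $1\le k\le n$, let $\mathrm{OPT}=\max_{|X|\le k}\mathrm R_\alpha(X)$. A $\beta$ approximation is a set $X$ such that*

$$|X|\le\lceil\lambda k\rceil,\qquad \mathrm R_{\alpha'}(X)\ge\beta\cdot\mathrm{OPT}.\tag{6}$$

We say that the problem has *threshold* $\beta^*$ if two conditions hold. For every constant $\beta<\beta^*$, a deterministic polynomial time $\beta$ approximation algorithm exists. For every constant $\beta>\beta^*$, none exists unless P = NP.

Define

$$\psi(s)=\frac{\alpha-s}{1-s}\bigl(1-e^{-\lambda(1-s)}\bigr),\qquad 0\le s\le\alpha.\tag{7}$$

Both factors are strictly decreasing, so $\psi$ decreases strictly from $\gamma\alpha$ to $0$. Our main result is the following.

**Theorem 3.2.**

*(a) Let $\alpha'>\gamma\alpha$, and let $\mathrm R$ be CVaR or VaR. Unless P = NP, no polynomial time algorithm finds a set with $|X|\le\lceil\lambda k\rceil$ and $\mathrm R_{\alpha'}(X)>0$ whenever $\mathrm{OPT}>0$.*

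*(b) If $\alpha'<\gamma\alpha$, the threshold for CVaR is $1-\dfrac{e^{-\lambda}}{1-\alpha'}$.*

*(c) If $\alpha'<\gamma\alpha$, the threshold for VaR is $1-e^{-\lambda s^*}$, where $s^*\in(0,\alpha)$ is the unique solution of $\psi(s^*)=\alpha'$.*

*The hardness statements hold even when every $f(\cdot,\omega)$ is an explicitly given weighted coverage function.*

Part (a) with $\lambda=1$ and $\alpha'=\alpha$ implies all three parts of Proposition 3.1 in [1]. For $\lambda=1$, part (b) says that Maehara's curve $(1-\alpha')(1-\beta)=1/e$ is the exact threshold once the benchmark level exceeds $\alpha'/\gamma$. At the boundary $\alpha'=\gamma\alpha$, the CVaR threshold jumps to zero, whereas the VaR threshold tends to zero continuously.

By part (a), no constant $\lambda$ helps when $\alpha'=\alpha$. The next result gives the growth that is needed for CVaR.

**Theorem 3.3.** *Fix rational $\alpha,\varepsilon\in(0,1)$, and let $\mathrm{OPT}=\max_{|X|\le k}\mathrm{CVaR}_\alpha(X)$.*

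*(a) Unless P = NP, no polynomial time algorithm finds a set with $|X|\le(1-\varepsilon)k\ln m$ and $\mathrm{CVaR}_\alpha(X)>0$ whenever $\mathrm{OPT}>0$, even for large $m$.*

*(b) A set with $|X|\le k(\ln m+O(1))$ and $\mathrm{CVaR}_\alpha(X)\ge(1-\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time.*

We prove the negative statements in Section 4 and the positive ones in Section 5. First we derive the separation between the two measures.

**Corollary 3.4.** *Assume P ≠ NP. Fix $\alpha,\beta\in(0,1)$, and let $\alpha'=\alpha-\Delta$. Consider the infimum of the $\lambda$ for which a polynomial time $\beta$ approximation exists. For CVaR, it equals $\ln(\alpha/\Delta)$ for all small $\Delta>0$. For VaR, as $\Delta\to0$, it equals*

$$(1+o(1))\,\frac{1-\alpha}{\Delta}\,\ln\frac1{1-\beta}.$$

*Proof.* The condition $\alpha'<\gamma\alpha$ is equivalent to $\lambda>\ln(\alpha/\Delta)$. Under it, the CVaR threshold exceeds $1-\Delta/(\alpha(1-\alpha'))$, which exceeds $\beta$ for small $\Delta$.

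For VaR, put $a=\ln(1/(1-\beta))$. A $\beta$ approximation requires $\lambda s^*\ge a$. From $\psi(s^*)=\alpha'$ we get $(\alpha-s^*)/(1-s^*)\ge\alpha'$, that is, $s^*\le\Delta/(1-\alpha')$. Hence $\lambda\ge a(1-\alpha')/\Delta$.

Conversely, fix $c>1$ and take a rational $\lambda=(c+o(1))a(1-\alpha)/\Delta$. Then $\psi(a/\lambda)=\alpha-\Delta/c+o(\Delta)>\alpha'$ for small $\Delta$. Thus $s^*>a/\lambda$, and the threshold exceeds $\beta$. ∎

## 4. Hardness of CVaR and VaR maximization problems

All the lower bounds in Theorem 3.2 follow from one gap problem.

**Proposition 4.1.** *Fix rational $s\in[0,1)$, $p\in[0,1]$, $\lambda\ge1$ and $\varepsilon\in(0,1)$. For weighted coverage utilities with values in $[0,1]$, it is NP-hard to distinguish the following cases.*

- *Yes: for some $X$ with $|X|=k$, the utility $f(X,\cdot)$ is $\{0,1\}$-valued with mean $s+(1-s)p$.*
- *No: every $X$ with $|X|\le\lceil\lambda k\rceil$ satisfies*

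$$\mathbf P\{f(X,\omega)>1-e^{-\lambda s}+\varepsilon\}\le p\bigl(1-e^{-\lambda(1-s)}\bigr)+\varepsilon.\tag{8}$$

*If $s=0$, we may require $f$ to be $\{0,1\}$-valued.*

The case $s=0$ is a padded form of Feige's maximum coverage gap [9]. For $s>0$, we divide some rewards into many small pieces. The intended solution collects all the pieces of one reward. In a No instance, any solution collects only unrelated pieces, and their total is concentrated. This lets us control the distribution of the utility rather than only its mean.

### 4.1. Label Cover

A *Label Cover* instance consists of a random pair $(u,w)\in U\times W$, label sets $A$ and $B$, and maps $\pi_{uw}:A\to B$. Its *value* is the maximum of $\mathbf P\{\pi_{uw}(\sigma(u))=\tau(w)\}$ over labelings $\sigma:U\to A$ and $\tau:W\to B$. We use two known results.

**Theorem 4.2** (Feige [9]). *For some $c>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which at most a $1-c$ fraction of the clauses can be satisfied. This holds when every clause has three distinct variables and every variable occurs in exactly five clauses.*

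**Theorem 4.3** (Raz [10]). *If an instance has value at most $1-c'$ with $c'>0$, its $\ell$-fold product has value at most $(1-c'')^\ell$. Here $c''>0$ depends only on $c'$, $|A|$ and $|B|$.*

We also need $w$ to reveal little about $u$. We obtain this by dummy questions, a device in the spirit of Feige and Kilian [12].

**Lemma 4.4.** *Fix rational $\eta,\delta\in(0,1)$. It is NP-hard to distinguish value $1$ from value at most $\delta$ for instances with the following properties.*

1. *The label sets have constant size, $u$ is uniform on $U$, and $|U|$ exceeds any prescribed constant.*
2. *All probabilities $\mathbf P\{w\}$ and $\mathbf P\{u\mid w\}$ are multiples of $1/D$, for a polynomially bounded integer $D$.*
3. *Every $h:U\to\mathbb R$ satisfies $\operatorname{Var}(\mathbf E[h(u)\mid w])\le\eta\,\mathbf E[h(u)^2]$.*

*Proof.* Take a formula from Theorem 4.2 with $N$ clauses. Disjoint copies make $N$ as large as required.

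In the base instance, $u$ is a uniform clause, labeled by one of its seven satisfying assignments. With probability $\eta$, let $w$ be a uniform variable of $u$, and let $\pi_{uw}$ return its truth value. Otherwise let $w$ be a dummy vertex $*$, and let $\pi_{u*}$ be constantly $0$. The value is $1$ in the satisfiable case and at most $1-c\eta/3$ in the other case.

By Theorem 4.3, the $\ell$-fold product has the desired gap for a constant $\ell$. Property 1 is clear. Property 2 holds with $D=(15Nq')^\ell$, where $q'$ is the denominator of $\eta$.

For property 3, let $T\subseteq\{1,\dots,\ell\}$ be the set of non-dummy coordinates. Let $\iota\in\{1,2,3\}^\ell$ record the positions of the chosen variables in their clauses. The pair $(T,\iota)$ is independent of $u$, and $w$ is a function of $(T,\iota,u_T)$. Write $h=\sum_Sh_S$ for the orthogonal (Hoeffding) decomposition over the independent coordinates of $u$. Then $\mathbf E[h\mid T,\iota,u_T]=\sum_{S\subseteq T}h_S$, and this variable has variance

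$$\sum_{S\ne\emptyset}\eta^{|S|}\,\mathbf E[h_S^2]\le\eta\,\mathbf E[h^2].$$

Taking a further conditional expectation given $w$ cannot increase the variance. ∎

### 4.2. The reduction

Let $\theta\le1/2$ be the reciprocal of a sufficiently large integer. Put

$$r_j=\theta^{-4j}\quad(j=1,\dots,\theta^{-2}),\qquad R=\max_jr_j,\qquad\eta=1/R,\qquad\delta=\theta^3/R^4.$$

Take an instance from Lemma 4.4 with $|U|\ge1/\theta$. Set $V=U\times A$ and $k=|U|$.

A random *star* is drawn as follows. Choose $j$ uniformly and put $r=r_j$. Draw $w$, and then draw $u_1,\dots,u_r$ independently from the law of $u$ given $w$. For $X\subseteq V$ and $b\in B$, define

$$L(u)=\{a:(u,a)\in X\},\qquad I_b(X)=\{i\le r:b\in\pi_{u_iw}(L(u_i))\}.$$

We say that $b$ is *touched* if $I_b(X)\neq\emptyset$. A set $X$ may place many labels on a few vertices. The random choice of the scale $r$ prevents this from creating large fluctuations.

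**Lemma 4.5.** *Suppose that the value is at most $\delta$ and $|X|\le\lceil\lambda k\rceil$. With probability at least $1-(4\lambda+3)\theta$ over the star, $|I_b(X)|\le1$ for all $b$, and at most $(\lambda+3\theta)r$ labels are touched.*

*Proof.* Put $\Lambda=\lambda+\theta$, so that $\mathbf E|L(u)|\le\Lambda$. At scale $r$, call $u$ *light* if $|L(u)|\le\theta^3r$, *heavy* if $|L(u)|>r/\theta$, and *medium* otherwise. We exclude four events.

*Heavy vertices.* By Markov's inequality and a union bound, some $u_i$ is heavy with probability at most $r\cdot\Lambda\theta/r=\Lambda\theta$.

*Medium vertices.* The intervals $(\theta^3r_j,r_j/\theta]$ are disjoint. Averaging over the $\theta^{-2}$ choices of $j$ therefore gives

$$\mathbf E\Bigl[\frac1r\sum_{i:\,u_i\text{ medium}}|L(u_i)|\Bigr]\le\Lambda\theta^2.$$

The quantity in brackets exceeds $\theta$ with probability at most $\Lambda\theta$.

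*Light vertices.* Fix $r$. Let $h(u)=|L(u)|$ for light $u$, and $h(u)=0$ otherwise. Then $\mathbf E[h]\le\Lambda$ and $\mathbf E[h^2]\le\Lambda\theta^3r$. Conditional independence and property 3 give

$$\operatorname{Var}\Bigl(\frac1r\sum_ih(u_i)\Bigr)\le\Bigl(\eta+\frac1r\Bigr)\mathbf E[h^2]\le2\Lambda\theta^3.$$

By Chebyshev's inequality, this average exceeds $\Lambda+\theta$ with probability at most $2\Lambda\theta$.

*Collisions.* Put $M=R/\theta$, and let $u,u'$ be independent draws given $w$. Let $\zeta$ be the probability that both lists have size at most $M$ and that $\pi_{uw}(L(u))$ meets $\pi_{u'w}(L(u'))$.

Label each $u$ by a uniform element of $L(u)$. Independently, label each $w$ by drawing $u'$ given $w$ and projecting a uniform element of $L(u')$. Use an arbitrary label when a list is empty. These random labelings have expected value at least $\zeta/M^2$, so $\zeta\le M^2\delta$. Hence the probability that some $I_b(X)$ contains two indices of non-heavy vertices is at most $R^2M^2\delta=\theta$.

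The four events have total probability at most $(4\Lambda+1)\theta\le(4\lambda+3)\theta$. Outside them, $|I_b(X)|\le1$ for all $b$, and the number of touched labels is at most $\sum_i|L(u_i)|\le(\Lambda+2\theta)r$. ∎

*Proof of Proposition 4.1.* A scenario consists of a star, an independent bit $\xi$ with $\mathbf P\{\xi=1\}=p$, and a type for each $b\in B$. Given the star and $\xi$, the types are independent. Label $b$ is *split* with probability $s$. Otherwise it is *void* if $\xi=0$ and *whole* if $\xi=1$. Each whole label also receives an independent uniform index $i_b\in\{1,\dots,r\}$. Define

$$c_b(X)=\begin{cases}|I_b(X)|/r,&b\text{ split},\\ \mathbf 1[i_b\in I_b(X)],&b\text{ whole},\\0,&b\text{ void},\end{cases}\qquad f(X,\omega)=1-\prod_{b\in B}\bigl(1-c_b(X)\bigr).\tag{9}$$

To see that this is a weighted coverage function, fix $\omega$ and draw an independent uniform index $i_b$ for each split label as well. Then $f(X,\omega)$ is the probability that $X$ meets

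$$Q=\{(u_{i_b},a):b\text{ is not void},\ \pi_{u_{i_b}w}(a)=b\}.$$

Thus $f(\cdot,\omega)$ is a convex combination of constantly many functions $\mathbf 1[X\cap Q\neq\emptyset]$. If $s=0$, it is $\{0,1\}$-valued.

Since $R$ and $|B|$ are constants, the scenario probabilities have a common denominator $O(D^{R+1})$. Replicating scenarios gives polynomially many equally likely ones.

*Case 1 (value 1).* Let $\sigma,\tau$ attain value 1, and let $X=\{(u,\sigma(u)):u\in U\}$. Then $I_{\tau(w)}(X)=\{1,\dots,r\}$, and no other label is touched. So $f(X,\omega)$ equals 1 if $\tau(w)$ is not void, and equals 0 otherwise. The first event has probability $s+(1-s)p$.

*Case 2 (value at most $\delta$).* Fix $X$ with $|X|\le\lceil\lambda k\rceil$, and condition on a star satisfying the conclusion of Lemma 4.5. Given $\xi$, the touched labels behave independently. Each has $c_b=1/r$ with probability $s$, has $c_b=1$ with probability $\xi(1-s)/r$, and has $c_b=0$ otherwise.

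The probability that some $c_b$ equals 1 is therefore at most

$$p\Bigl(1-\bigl(1-\tfrac{1-s}r\bigr)^{(\lambda+3\theta)r}\Bigr).\tag{10}$$

By Chebyshev's inequality, the number of touched split labels exceeds $((\lambda+3\theta)s+\theta)r$ with probability at most $(\lambda+3\theta)/(\theta^2r)\le(\lambda+3\theta)\theta^2$. If neither event occurs, then

$$f(X,\omega)\le1-\bigl(1-\tfrac1r\bigr)^{((\lambda+3\theta)s+\theta)r}.\tag{11}$$

As $\theta\to0$, uniformly over $r\ge\theta^{-4}$, expression (10) tends to $p(1-e^{-\lambda(1-s)})$, and the right side of (11) tends to $1-e^{-\lambda s}$. The remaining exceptional probabilities are $O(\theta)$. Hence (8) holds for a sufficiently small constant $\theta$. ∎

### 4.3. Consequences

*Proof of the hardness statements in Theorem 3.2.* In each case, an algorithm with the excluded guarantee would decide the gap problem, since we can evaluate its output.

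(a) Take $s=0$, a rational $p\in(\alpha,1]$ with $\gamma p<\alpha'$, and $\varepsilon<\alpha'-\gamma p$. By (5), a Yes instance has $\mathrm{OPT}>0$ for both measures. In a No instance, both measures vanish at level $\alpha'$ on every allowed set. This argument applies to irrational $\alpha$ and $\alpha'$ as well.

(b) Take $s=0$ and $p=1$. A Yes instance has $\mathrm{OPT}=1$. In a No instance, every allowed set has $\mathrm{CVaR}_{\alpha'}(X)\le(\gamma+\varepsilon-\alpha')/(1-\alpha')$. This tends to $1-e^{-\lambda}/(1-\alpha')$ as $\varepsilon\to0$.

(c) Let $\beta>1-e^{-\lambda s^*}$. Choose a rational $s\in(s^*,\alpha)$ with $1-e^{-\lambda s}<\beta$, and put $p=(\alpha-s)/(1-s)$. Then $s+(1-s)p=\alpha$, so a Yes instance has $\mathrm{OPT}=1$. Since $\psi(s)<\alpha'$, we can choose $\varepsilon$ with $1-e^{-\lambda s}+\varepsilon<\beta$ and $\psi(s)+\varepsilon<\alpha'$. In a No instance, (8) gives $\mathbf P\{f(X,\omega)\ge\beta\}<\alpha'$ for every allowed set. Hence $\mathrm{VaR}_{\alpha'}(X)<\beta$. ∎

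For Theorem 3.3 (a), we pad a covering instance like the one in [1] and use the following result.

**Theorem 4.6** (Dinur and Steurer [11]). *For every $\varepsilon>0$, it is NP-hard to approximate Set Cover on a universe of size $N$ within $(1-\varepsilon)\ln N$.*

*Proof of Theorem 3.3 (a).* Let $V$ be the family of sets in a Set Cover instance. We may assume that $N$ is large. Put $m=\lceil(N-1)/\alpha\rceil\ge N$. Identify $N$ scenarios with the points of the universe, and let the utility indicate whether the point is covered. Give the remaining scenarios utility zero.

Since $N-1\le\alpha m<N$, equation (5) shows that $\mathrm{CVaR}_\alpha(X)>0$ exactly when $X$ is a cover. Running the supposed algorithm for every $k$ therefore approximates Set Cover within $(1-\varepsilon)\ln m\le(1-\varepsilon/2)\ln N$. ∎

## 5. Algorithms for CVaR and VaR maximization problems

We assume $\mathrm{OPT}>0$, and fix an optimal set $X^*$ with exactly $k$ elements. Each algorithm tries every $t\in\mathcal T$ from Proposition 2.2. Among all sets generated, it returns one with the largest $\mathrm R_{\alpha'}$. It is therefore enough to analyze one suitable $t$.

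### 5.1. Conditional value-at-risk

The function $\phi_t(X)=\mathbf E[\min\{f(X,\omega),t\}]$ is monotone submodular [1]. We maximize it greedily, as Zhou and Tokekar [8] do. After $K$ steps, the greedy set satisfies [2]

$$\phi_t(X)\ge\gamma'\phi_t(X^*)\tag{12}$$

with $\gamma'=1-e^{-K/k}$.

*Proof of the positive statements in Theorems 3.2 (b) and 3.3 (b).* Apply Proposition 2.1 to $X^*$, with $C=\mathrm{OPT}$. Choose $t=\kappa t^*\in\mathcal T$ with $1/(1+\varepsilon)\le\kappa\le1$. We have $\phi_t(X^*)\ge\kappa\phi_{t^*}(X^*)$. By (2), (4) and (12),

$$(1-\alpha')\,\mathrm{CVaR}_{\alpha'}(X)\ge\phi_t(X)-\alpha't\ge\kappa\bigl[(\gamma'\alpha-\alpha')t^*+\gamma'(1-\alpha)C\bigr].\tag{13}$$

For Theorem 3.2 (b), take $K=\lceil\lambda k\rceil$, so that (12) holds with $\gamma'=\gamma$. The coefficient of $t^*$ in (13) is then positive, and $t^*\ge C$. Therefore

$$\mathrm{CVaR}_{\alpha'}(X)\ge\frac1{1+\varepsilon}\cdot\frac{\gamma-\alpha'}{1-\alpha'}\,C.$$

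The second factor equals $1-e^{-\lambda}/(1-\alpha')$.

For Theorem 3.3 (b), take $\alpha'=\alpha$ and $K=\lceil k\ln((1+qm)/\varepsilon)\rceil$, where $q$ is the denominator of $\alpha$. By (4), the bracket in (13) is

$$(1-\alpha)C-(1-\gamma')\bigl(\alpha t^*+(1-\alpha)C\bigr)\ge(1-\alpha)C\bigl(1-(1-\gamma')(1+qm)\bigr)\ge(1-\varepsilon)(1-\alpha)C.$$

The ratio is at least $(1-\varepsilon)/(1+\varepsilon)$, and we rescale $\varepsilon$. ∎

### 5.2. Value-at-risk

For VaR, inequality (12) and Markov's inequality yield only the ratio $(\gamma\alpha-\alpha')/(1-\alpha')$. For $\lambda=1$, $\alpha=0.5$ and $\alpha'=0.1$, this is about $0.240$, whereas the threshold is about $0.306$. To close the gap, we track progress separately in each scenario, on a logarithmic scale.

Fix $\beta<1-e^{-\lambda s^*}$. Choose $s\in(0,s^*)$ with $1-e^{-\lambda s}>\beta$, so that $\psi(s)>\alpha'$. Choose $\varepsilon$, the reciprocal of an integer, so small that

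$$\frac{1-e^{-\lambda s}}{1+\varepsilon}\ge\beta,\qquad\bar\alpha:=\psi(s)-\varepsilon\Bigl(e^\lambda+\frac1{1-\alpha}\Bigr)>\alpha'.$$

Since $\mathrm{OPT}$ is a value of $f(X^*,\cdot)$, some $t\in\mathcal T$ lies in $[\mathrm{OPT}/(1+\varepsilon),\mathrm{OPT}]$. For this $t$, define

$$d_\omega(X)=1-\min\{f(X,\omega),t\}/t,\qquad G=\{\omega:f(X^*,\omega)\ge t\}.$$

Then $\mathbf P\{G\}\ge\alpha$. Since $1-d_\omega$ is monotone submodular, every $S\subseteq V$ satisfies

$$\sum_{v\in X^*}\bigl(d_\omega(S)-d_\omega(S\cup\{v\})\bigr)\ge\mathbf 1[\omega\in G]\,d_\omega(S).\tag{14}$$

**Lemma 5.1.** *Let $S$ be a random set independent of $\omega$, and let $z:\Omega\to[0,1]$. Suppose that $\mathbf E[z]\ge\alpha-\varepsilon$ and that $\mathbf E_S[d_\omega(S)]\le e^{-\lambda z(\omega)}+\varepsilon$ for every $\omega$. Then*

$$\mathbf E_S\bigl[\mathbf P_\omega\{f(S,\omega)\ge\beta\cdot\mathrm{OPT}\}\bigr]\ge\bar\alpha.$$

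*Proof.* If $d_\omega(S)\le e^{-\lambda s}$, then $f(S,\omega)\ge(1-e^{-\lambda s})t\ge\beta\cdot\mathrm{OPT}$. For fixed $\omega$, Markov's inequality shows that this has probability at least

$$\bigl(1-e^{-\lambda(z(\omega)-s)}\bigr)_+-\varepsilon e^\lambda.$$

For all $z\in[0,1]$, we have

$$\bigl(1-e^{-\lambda(z-s)}\bigr)_+\ge\frac{z-s}{1-s}\bigl(1-e^{-\lambda(1-s)}\bigr).$$

This follows from concavity on $[s,1]$, and the right side is negative for $z<s$. Averaging over $\omega$ gives at least $\psi(s)-\varepsilon/(1-s)-\varepsilon e^\lambda\ge\bar\alpha$. ∎

*Proof of the positive statement in Theorem 3.2 (c).* Put $K=\lceil\lambda k\rceil$. We construct distributions $\mu_0,\dots,\mu_K$ and numbers $\rho_i(\omega)$. The distribution $\mu_i$ is supported on at most $m+1$ sets, each of size at most $i$, and satisfies

$$\mathbf E_{S\sim\mu_i}[d_\omega(S)]\le\rho_i(\omega)\qquad(\omega\in\Omega).\tag{15}$$

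Initially, $\mu_0$ is concentrated on $\emptyset$ and $\rho_0\equiv1$.

In step $i$, let $\mathcal S_i=\{S\cup\{v\}:S\in\operatorname{supp}\mu_{i-1},\ v\in V\}$. Find a distribution $\mu$ on $\mathcal S_i$ and a vector $y\in[0,1]^\Omega$ satisfying the linear system

$$\mathbf E[y]\ge\alpha,\qquad\mathbf E_{S\sim\mu}[d_\omega(S)]\le\Bigl(1-\frac{y(\omega)}k\Bigr)\rho_{i-1}(\omega)\quad(\omega\in\Omega).\tag{16}$$

This system is feasible. Indeed, take $y=\mathbf 1_G$, and let $\mu$ add a uniform element of $X^*$ to a set drawn from $\mu_{i-1}$. Then (16) follows from (14) and from (15) for $i-1$.

Round each coordinate of the computed $y$ down to a multiple of $\varepsilon$, and call the result $y_i$. Put $\rho_i=(1-y_i/k)\rho_{i-1}$. The distributions on $\mathcal S_i$ satisfying (15) form a polytope, which is nonempty because it contains $\mu$. Let $\mu_i$ be a vertex of it. Apart from nonnegativity there are $m+1$ constraints, so $\mu_i$ has at most $m+1$ nonzero coordinates.

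Each $\rho_i(\omega)$ has $O(i\log(k/\varepsilon))$ bits, and $|\mathcal S_i|\le(m+1)n$. Hence all steps take polynomial time.

Finally, let $z=K^{-1}\sum_iy_i$. Then $0\le z\le1$, $\mathbf E[z]\ge\alpha-\varepsilon$, and

$$\rho_K(\omega)\le e^{-Kz(\omega)/k}\le e^{-\lambda z(\omega)}.$$

By Lemma 5.1, some $S$ in the support of $\mu_K$ satisfies $\mathbf P\{f(S,\omega)\ge\beta\cdot\mathrm{OPT}\}>\alpha'$. For this set, $\mathrm{VaR}_{\alpha'}(S)\ge\beta\cdot\mathrm{OPT}$. ∎

### 5.3. Matroid constraints and sampled scenarios

**Proposition 5.2.** *Let $\lambda=1$ and $\alpha'<\gamma\alpha$. Suppose that both the optimum and the output must be independent in a matroid given by an independence oracle. Every constant ratio below the corresponding threshold in Theorem 3.2 (b) or (c) is attained, with high probability, in randomized polynomial time.*

*Proof.* We may assume that the rank is positive and that $X^*$ is a base. For CVaR, the algorithm of [3] gives (12) with $\gamma'=\gamma-\varepsilon$, with high probability. Apply (13) with $\varepsilon$ small enough that $\gamma'\alpha>\alpha'$.

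For VaR, keep the notation of Section 5.2. For $x\in[0,1]^V$, let $S_x$ contain each $v$ independently with probability $x_v$, and put $D_\omega(x)=\mathbf E[d_\omega(S_x)]$. Since $d_\omega$ is nonincreasing, $\partial_vD_\omega(x)\le\mathbf E[d_\omega(S_x\cup\{v\})-d_\omega(S_x)]$. Thus (14) gives

$$\sum_{v\in X^*}\partial_vD_\omega(x)\le-\mathbf 1[\omega\in G]\,D_\omega(x).\tag{17}$$

Start at $x=0$ and perform $N=5n^2/\varepsilon$ steps. In each step, estimate all $D_\omega(x)$ and $\partial_vD_\omega(x)$ within $1/N$ by sampling. With high probability, all estimates are this accurate; we mark them by hats. Find $g$ in the base polytope and $y\in[0,1]^\Omega$ such that

$$\mathbf E[y]\ge\alpha,\qquad g\cdot\widehat{\nabla D}_\omega\le-y(\omega)\widehat D_\omega+\frac{n+1}N\quad(\omega\in\Omega).$$

By (17), the pair $(\mathbf 1_{X^*},\mathbf 1_G)$ is feasible. The ellipsoid method finds a solution in polynomial time [20]. Replace $x$ by $x+g/N$.

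The second derivatives of $D_\omega$ have absolute value at most 2. Taylor's formula therefore gives

$$D_\omega(x+g/N)\le\Bigl(1-\frac{y(\omega)}N\Bigr)D_\omega(x)+\frac{2(n+1)+n^2}{N^2},$$

and the last term is at most $5n^2/N^2$. The final $x$ lies in the base polytope and satisfies $D_\omega(x)\le e^{-z(\omega)}+\varepsilon$, where $z$ is the average of the vectors $y$.

Swap rounding [13] turns $x$ into a random base $S$ with $\mathbf E[\phi(S)]\ge\mathbf E[\phi(S_x)]$ for every submodular $\phi$. In particular, $\mathbf E[d_\omega(S)]\le D_\omega(x)$ for every $\omega$. By Lemma 5.1, $\mathrm{VaR}_{\alpha'}(S)\ge\beta\cdot\mathrm{OPT}$ with probability at least the positive constant $\bar\alpha-\alpha'$. Repeating the rounding amplifies this probability. ∎

**Remark 5.3.** The ratios in Theorem 3.2 (b) and (c) are also attainable by randomized algorithms when scenarios can only be sampled, as in influence maximization. Draw $O(n/\zeta^2)$ scenarios. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over the $2^n$ sets, all empirical tail probabilities are accurate within $\zeta$ with high probability. Run the algorithm on the sample with levels $\alpha-\zeta$ and $\alpha'+\zeta$. By (1) and (3), the guarantee transfers to the true distribution with a loss of at most a factor $1-O(\zeta)$. Both thresholds are continuous in the region $\alpha'<\gamma\alpha$, so a small constant $\zeta$ suffices. Our lower bounds concern general coverage utilities, and we do not claim them for influence maximization itself.

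## 6. Related work

Maehara [1] introduced CVaR maximization for submodular set functions and proved the hardness results that we strengthen. Ohsaka and Yoshida [5] and Wilder [6] optimized portfolios of sets, and Soma and Yoshida [7] treated the online setting. Their guarantees concern a weighted average of the utilities of several sets. Wu and Küçükyavuz [19] developed an exact method for a single set, without a polynomial time bound.

The closest algorithmic work on CVaR is that of Zhou and Tokekar [8]. They search over the truncation level and run the greedy algorithm. Their bound involves the curvature and an additive error proportional to an upper bound on the utility. Section 5.1 uses essentially their algorithm. What we add is an analysis across two confidence levels, which removes the additive error, and a proof that the resulting ratio is optimal.

Krause et al. [16] used truncation and a logarithmically larger budget to maximize the minimum of several submodular functions. Theorem 3.3 is the analogue for CVaR at every fixed level. Powers et al. [17] kept the constraint and obtained a guarantee for a fraction of the functions by an averaging argument. Their benchmark corresponds to $\alpha=1$, and our VaR threshold tends to the averaging bound $(\gamma-\alpha')/(1-\alpha')$ as $\alpha\to1$. Malherbe and Scaman [18] maximized quantiles of submodular objectives through a softmax proxy. To our knowledge, matching upper and lower bounds for VaR were not previously known.

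Our VaR algorithm builds on two known techniques. Choosing a greedy direction for several objectives by linear programming is due to Chekuri, Vondrák and Zenklusen [13], and a discrete version appears in Spaeh and Miyauchi [15]. Keeping a distribution small by passing to a vertex is due to Buchbinder and Feldman [14]. Our addition is to make the per-scenario rates $y(\omega)$ variables, constrained only in their mean, and to convert them into a quantile bound by Lemma 5.1.

The reduction follows the outline of Feige's multi-prover construction [9], including its decoding of label lists. The split labels and the random scale of the stars are what allow it to bound a quantile of the utility.
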